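# The Price of Node Selection in Bayesian Neural Networks: A Nearly Quadratic Loss in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning nodes makes a neural network faster, while pruning edges mainly makes it cheaper to store. On classical smoothness classes the two give the same statistical rates, which suggests that node selection costs nothing when the input dimension is fixed. We show that this is false at every depth $L\ge2$.

Let the regression function on $[0,1]^p$, $p\ge8$, be a ReLU network with $L$ hidden layers and $M$ edges, where $M$ lies between $\log n$ and a small power of the sample size $n$. Edge selection has squared Hellinger risk $O(M\log n/n)$. Spike-and-slab node selection at the same depth can have risk of order at least $M^{\kappa}/n$, where $\kappa=2-12/(p+5)$. This holds for the exact and the variational posterior, for all widths, and for all sparse choices of the inclusion probabilities. Exponent 2 is always attainable, so the bound is sharp as $p$ grows.

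The proof rests on a layer-wise width hierarchy: nodes missing from one layer cannot be replaced by polynomially many nodes in the others. It also gives a nearly quadratic lower bound on floating point operations.

## 1 Introduction

Large neural networks are expensive to store and to evaluate, and sparsity is a standard way to reduce both costs. One can remove individual edges or entire nodes. Removing edges leaves large sparse matrices, which ordinary hardware handles poorly. Removing nodes leaves small dense matrices and speeds up prediction directly (Wen et al., 2016).

Jantre, Bhattacharya and Maiti (2021) made node selection automatic by placing a spike-and-slab prior on the incoming weight vector of each node. They gave upper bounds on the contraction rate of the variational posterior in terms of layer-wise node counts. In their experiments, node selection predicts about as well as edge selection on the same architecture and uses fewer floating point operations (FLOPs). They left open how the regression function governs the layer-wise node counts that it needs.

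We ask how much accuracy can be lost by selecting nodes in place of edges. A network with $M$ edges has at most $M$ active nodes per layer, so filling in its missing edges produces $O(M^2)$ parameters. But a posterior may choose a completely different network, with new features and a different division of nodes among layers. We prove that in the worst case this freedom is worth almost nothing.

The obstruction is a sum of two functions, each computed by a small dense network. One needs many nodes in the next-to-last hidden layer, and the other needs many in the last. Edge selection pays roughly the sum of these two numbers. Node selection pays their product.

**Related Work.** Rates for edge-sparse networks were obtained by Schmidt-Hieber (2020), and for their posteriors by Polson and Ročková (2018), Chérief-Abdellatif (2020) and Bai et al. (2020). Dense or node-sparse networks match these rates, up to logarithms, on Hölder and compositional classes (Kohler and Langer, 2021; Kong et al., 2023; Kong and Kim, 2024). Jantre et al. (2023) give upper bounds for further node selection priors. None of these results separates the two forms of sparsity.

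The separations we know of concern other settings. Rotation invariance gives sample size gaps that grow with the input dimension (Ng, 2004; Li et al., 2021). Ferré et al. (2026) separate node pruning from edge pruning of a random network whose weights are not retrained. Gribonval et al. (2022) compare approximation by number of nodes with approximation by number of edges. Our question concerns the number of parameters of the *dense* network, with retraining allowed and the dimension fixed.

Several ingredients come from depth separation. Folding maps and sawtooth functions are due to Montúfar et al. (2014) and Telgarsky (2016). Eliminating a layer by restricting to a region where it is affine is used by Safran et al. (2024) and in the depth hierarchies of Safran (2026a,b). We use this idea to compare networks of equal depth. Deriving a lower bound on contraction from small prior mass follows Castillo (2008), and our upper bounds use the square-root summation of Walker (2004).

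**Detailed Contributions.**

1. We show that the worst-case risk of node selection over $M$-edge networks lies between $M^{\kappa}/n$ and $M^2\log n/n$, against at most $M\log n/n$ for edge selection (Theorem 4.4). A polynomial gap also occurs at a single fixed regression function (Corollary 4.5).
2. For every profile of widths, we construct a function that forces nearly that many nodes in every layer at once, with no restriction on the weights of the approximating network (Lemma 4.2).
3. We show that an $M$-edge network can require order $M^\kappa$ FLOPs after any node pruning and retraining. For deep networks this persists when the depth is increased by nearly a third (Corollary 5.1).

## 2 Nonparametric regression with sparse deep networks

We observe independent pairs satisfying
$$Y_i=\eta_0(X_i)+e_i,\qquad X_i\sim U[0,1]^p,\quad e_i\sim N(0,1),\quad i=1,\dots,n,$$
with $e_i$ independent of $X_i$. A network with $L$ hidden layers of widths $k_1,\dots,k_L$ is
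$$\eta_\theta(x)=v_L+W_L\psi\big(\cdots\psi(v_0+W_0x)\big),\qquad \psi(s)=\max(s,0).$$
Write $P_\theta^n$ and $P_0^n$ for the likelihoods under $\eta_\theta$ and $\eta_0$.

A hidden node is *active* if its bias and incoming weights are not all zero. Let $s_l$ be the number of active nodes in layer $l$, with $s_0=k_0=p$ and $s_{L+1}=1$. As in Jantre et al. (2021), the cost of evaluating the pruned network is
$$\mathrm{FL}(\theta)=\sum_{l=0}^L(s_l+1)s_{l+1}.$$
The edge-sparse class is
$$\mathcal S(M)=\{\eta_\theta:\ L\text{ hidden layers},\ \|\theta\|_0\le M,\ \|\theta\|_2^2\le M\}.$$

For functions, $\|\cdot\|$ is the Lebesgue $L_2$ norm. For a cube $Q$ put $D_Q^2(f,g)=\int_Q\min\{(f-g)^2,1\}$. If $Q\subset[0,1]^p$, the squared Hellinger distance satisfies
$$d_{\rm H}^2(P_0,P_\theta)=\int_{[0,1]^p}\big(1-e^{-(\eta_\theta-\eta_0)^2/8}\big)\ \ge\ D_Q^2(\eta_\theta,\eta_0)/9.\tag{1}$$

Throughout, $L\ge2$ and $p\ge8$ are fixed, and
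$$d=\lfloor p/2\rfloor,\qquad \kappa=2-\frac{12}{p+5}>1 .$$
The positive constants $c,C$ depend only on $p,L$ unless stated otherwise, and may change from line to line.

## 3 Node and edge selection with spike-and-slab priors

**Node selection prior.** Each node of hidden layer $l$ is active independently with probability $\lambda_l$. The parameters entering an active node or the output are independent $N(0,1)$. This is the SS-IG prior of Jantre et al. (2021), with their slab variance and with the layer index shifted by one.

**Edge selection prior.** Each parameter is independently nonzero with probability $n^{-C_*}$, and is then $N(0,1)$. Here $C_*=C_*(p,L)$ is a sufficiently large constant.

**Variational family.** For either prior $\pi$, the family $\mathcal Q^{\rm MF}$ consists of distributions of the same product form. The inclusion probabilities in $[0,1]$ and the Gaussian means and variances are free.

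**Variational posterior.** Up to a term free of $q$, the negative evidence lower bound is
$$\mathcal L(q)=d_{\rm KL}(q,\pi)+\int\log(P_0^n/P_\theta^n)\,dq .$$
Let $\hat q$ be either the exact posterior, which minimizes $\mathcal L$ over all distributions, or a measurably chosen member of $\mathcal Q^{\rm MF}$ within 1 of the infimum over that family. All results cover both cases. The risk is
$$R_n(\eta_0)=\mathbb E\int d_{\rm H}^2(P_0,P_\theta)\,d\hat q(\theta).$$

For bounded $g$ and nonrandom $q_0\in\mathcal Q^{\rm MF}$, the Donsker–Varadhan inequality gives
$$\int g\,d\hat q\le \mathcal L(q_0)+1+\log\int e^{g}\,\frac{P_\theta^n}{P_0^n}\,d\pi .\tag{2}$$
Moreover,
$$\mathbb E\mathcal L(q_0)=d_{\rm KL}(q_0,\pi)+\frac n2\int\|\eta_\theta-\eta_0\|^2dq_0 .\tag{3}$$

## 4 Posterior contraction rates

The main theorem rests on three lemmas, proved in Appendix A. The first is of a standard type and supplies the benchmarks.

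**Lemma 4.1 (Upper bounds).** *Let $n\ge C$ and $1\le M\le n/2$. Let $\eta_0$ be bounded, and put $\xi=\inf_{\eta\in\mathcal S(M)}\|\eta-\eta_0\|^2$.*

1. *Edge selection with $M\le k_l\le n$ has $R_n(\eta_0)\le C(M\log n/n+\xi)$.*
2. *Node selection with $k_l=2M$ and $\lambda_l=1/2$ has $R_n(\eta_0)\le C(M^2\log n/n+\xi)$.*

Let $K=[-2,2]^p$. For $f$ supported in $K$ and a cube $Q=o+rK\subset[0,1]^p$, define
$$f_Q(x)=r f\big((x-o)/r\big).$$
For a network, this changes only the biases. Also $\|f_Q\|=r^{1+p/2}\|f\|$.

**Lemma 4.2 (Layer-wise node requirements).** *There is $c_1>0$ with the following property. For all integers $W\ge2$ and $b_1,\dots,b_L\in[1,W]$, there is a network $f$ with $L$ hidden layers such that:*

1. *Layer $l$ has at most $Cb_lW^{1/d}$ nodes, and all parameters are bounded by $C$. The function $f$ is $C$-Lipschitz and supported in $K$, and $\|f\|\ge W^{-C}$.*
2. *For every cube $Q\subset[0,1]^p$, any network with $L$ hidden layers, $\max_{1\le l\le L}s_l\le W$ and*
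$$D_Q^2(\eta_\theta,f_Q)\le c_1\|f_Q\|^2\tag{4}$$
*has $s_l\ge cb_l$ for every $l=1,\dots,L$.*
3. *If $W=m^2$ and $(b_1,\dots,b_L)=(1,\dots,1,m,m)$, then $f_Q\in\mathcal S(Cm^{2/\kappa})$ for every such $Q$.*

Thus every profile of widths is necessary for some function, up to the factor $W^{1/d}$, even when the other layers may have width $W$.

Counting nodes does not yet give a statistical lower bound. Activating $m$ nodes in each of two layers may cost the prior very little, and the weights between them might be left almost unconstrained. The next lemma rules this out.

**Lemma 4.3 (Small prior mass).** *Let $f$ be as in part 3 of Lemma 4.2, with $m\ge C$. Under any node selection prior with $k_l\lambda_l\le m^2/8$ for all $l$, the event (4) has probability at most $\exp(-c_2m^2)$, where $c_2=c_2(p,L)>0$.*

**Theorem 4.4.** *There is $a=a(p,L)>0$ such that the following hold for all large $n$ and all integers $M$ with $\log n\le M\le n^a$.*

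1. *Edge selection with $M\le k_l\le n$ satisfies $\sup_{\eta_0\in\mathcal S(M)}R_n(\eta_0)\le CM\log n/n$.*
2. *Node selection with $k_l=2M$ and $\lambda_l=1/2$ satisfies $\sup_{\eta_0\in\mathcal S(M)}R_n(\eta_0)\le CM^2\log n/n$.*
3. *There is $\eta_0\in\mathcal S(M)$ such that node selection satisfies*
$$R_n(\eta_0)\ \ge\ c\,M^{\kappa}/n$$
*for all widths and inclusion probabilities with $\lambda_l\le1/2$ and $k_l\lambda_l\le M$.*

**Remark (Tuning).** The condition $k_l\lambda_l\le M$ says that the prior expects no more nodes per layer than the true network has edges. It includes the choice in part 2 and the layer-wise probabilities of Jantre et al. (2021, Corollary 4.5). The same $\eta_0$ works for all these choices, so tuning with knowledge of $\eta_0$ does not help.

**Remark (Sharpness).** By part 2, the exponent $\kappa$ cannot be replaced by a number above 2, and $\kappa\to2$ as $p\to\infty$. The condition $L\ge2$ is natural: with one hidden layer, $\mathrm{FL}(\theta)\le(p+2)\|\theta\|_0+1$.

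### Proof of Theorem 4.4

**Discussion.** We scale the function of Lemma 4.3 so that ignoring it costs about $c_2m^2/4$ in log likelihood. Fitting it costs the node selection prior at least $c_2m^2$, so the posterior does not fit it. The edge selection prior pays only $O(M\log n)$ for the same fit.

**Proof.** Parts 1 and 2 follow from Lemma 4.1.

For part 3, choose $m\asymp M^{\kappa/2}$ so that the functions $f_Q$ in part 3 of Lemma 4.2 lie in $\mathcal S(M)$. Since $\kappa>1$ and $M\ge\log n$, we have $M+\log n=o(m^2)$. Since $\|f\|\ge m^{-C}$, for small enough $a$ we can choose $Q$ so that $\eta_0=f_Q$ satisfies
$$n\|\eta_0\|^2=c_2m^2/2 .$$

Let $\mathcal A$ be the event (4) and put $T=c_2m^2$. Apply (2) with $g=T\mathbf 1_{\mathcal A}$ and take expectations. Jensen's inequality and Lemma 4.3 give
$$T\,\mathbb E\hat q(\mathcal A)\le\mathbb E\mathcal L(q_0)+1+\log\big(1+e^T\pi(\mathcal A)\big)\le\mathbb E\mathcal L(q_0)+2 .\tag{5}$$

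Let $q_0$ switch off all hidden nodes, give the output bias the law $N(0,1/n)$, and leave the output weights at their prior. By (3),
$$\mathbb E\mathcal L(q_0)\le\sum_lk_l\log\frac1{1-\lambda_l}+\log n+\frac n2\|\eta_0\|^2\le 2LM+\log n+T/4 .$$
Hence $\mathbb E\hat q(\mathcal A)\le1/2$ for large $n$. By (1),
$$R_n(\eta_0)\ge c_1\|\eta_0\|^2/18\ge cM^\kappa/n.\qquad\square$$

The gap also occurs at a regression function that does not change with $n$.

**Corollary 4.5.** *For every sufficiently large $\alpha$ there is a Lipschitz function $\eta_0$ with the following properties. Edge selection with $k_l=n$ has*
$$R_n(\eta_0)=O\big((\log n/n)^{2\alpha/(2\alpha+1)}\big).$$
*Node selection with any sequences satisfying $k_l\ge\log n$, $\lambda_l\le1/k_l$ and $\log(1/\lambda_l)=O(\log n)$ has*
$$\limsup_{n\to\infty}\ n^{2\alpha/(2\alpha+\kappa)}R_n(\eta_0)>0 .$$

The proof is in Appendix A.

## 5 Floating point operations and deeper networks

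The next result involves no prior and applies to every node pruning method. It also allows the pruned network to be deeper than the original once $L\ge11$.

**Corollary 5.1.** *Let $L'=L$, or let $1\le L'\le4(L-2)/3$. For $M\ge C$ and $0<\sigma\le M^{-C}$, there is $\eta_0\in\mathcal S(M)$ with $\|\eta_0\|=\sigma$ such that every network with $L'$ hidden layers satisfies*
$$D^2_{[0,1]^p}(\eta_\theta,\eta_0)\le c\|\eta_0\|^2\quad\Longrightarrow\quad \mathrm{FL}(\theta)\ge cM^\kappa .$$

In particular, a small constant relative $L_2$ error already requires order $M^\kappa$ FLOPs, while $CM^2$ FLOPs suffice for exact evaluation at depth $L$.

The inclusion probabilities of Jantre et al. (2021) charge each node in proportion to its number of incoming edges. For such priors the statistical lower bound extends to these deeper networks.

**Corollary 5.2.** *Let $L'$ be as in Corollary 5.1 and fix $c_0>0$. The lower bound in part 3 of Theorem 4.4 holds for node selection with $L'$ hidden layers whenever $k_l\lambda_l\le e^{-c_0(k_{l-1}+1)}$ for all $l$. The constants may now depend on $c_0$.*

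Both corollaries are proved in Appendix A.

## 6 Conclusion and Discussion

Node selection can be statistically more expensive than edge selection even in fixed dimension. In the worst case it nearly squares the effective number of parameters. The exact posterior has the same loss as its variational approximation, and no sparse choice of layer-wise inclusion probabilities removes it.

Our results have limits. They concern ReLU networks. Lemma 4.3 uses the unit variance of the slab, and the exponent $a$ that we obtain is small. For a given $p$, we locate the exact exponent only within $[\kappa,2]$.

Depth also matters. The function in Theorem 4.4 can be evaluated with $O(M)$ FLOPs using one more layer. The functions used against deeper networks in Section 5 can be evaluated cheaply at a sufficiently larger depth. We do not know whether a polynomial gap persists against node selection of unrestricted depth.

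## Appendix A. Proofs of theoretical results

### A.1 Definitions

**Definition A.1 (Sawtooth).** For an integer $k\ge1$ and $\rho>0$, let $S_{k,\rho}(s)=\operatorname{dist}(s,(\rho/k)\mathbb Z)$ on $[0,\rho]$, and let it be zero elsewhere. It is a linear combination of $2k+1$ ReLUs with coefficients bounded by 2.

**Definition A.2 (Terrace).** Let $u\ge2$ and $2\le\nu\le p$ be integers, and put $\rho_0=u^{-2p-1}/(64p)$. On $\mathbb R^\nu$ define $y_\nu(x)=\sum_{j}\phi_j(x_j)$ as follows.

- $\phi_1$ is the distance to $\{0,1/u,\dots,(u-1)/u\}$.
- For $j\ge2$, $\phi_j$ is continuous and equals $-iu^{-j}/4$ on the plateau $[i/u,(i+\frac12)/u]$, for $0\le i<u$. It is affine between plateaus, has slope $-1$ before the first, and has slope $1$ after the last.

The *terrace point* $\zeta\in\mathbb R^\nu$ is random. Draw $i_1,\dots,i_\nu$ independently and uniformly from $\{0,\dots,u-1\}$. For $j\ge2$, draw $\zeta_j$ independently and uniformly from plateau $i_j$. Finally set
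$$\zeta_1=i_1/u+\tfrac14\sum_{j\ge2}i_ju^{-j}.$$

Below, $e_1,e_2,\dots$ are coordinate vectors. A hidden layer is *affine on a set* if the output of each of its nodes is an affine function there.

### A.2 General Lemmas

**Lemma A.3.** *If $g$ is continuous and piecewise affine on $[0,\rho]$ with at most $k/2$ breakpoints, then $|g-S_{k,\rho}|\ge\rho/(8k)$ on at least $1/16$ of $[0,\rho]$.*

*Proof.* The function $g$ is affine on at least half of the $k$ teeth. Rescale one such tooth to $T(s)=1-|s|$ on $[-1,1]$. For $0\le s\le1/4$,
$$T(s)+T(-s)-T(1-s)-T(s-1)\ge1,$$
while the same combination of an affine function vanishes. So the error is at least $1/4$ at one of these four points, and hence on at least an eighth of the tooth. $\square$

**Lemma A.4.** *The terrace has the following properties.*

1. *$y_\nu>-1/4$ everywhere, and $y_\nu>1/2$ outside $[-1,2]^\nu$. On any line parallel to $e_1$, the preimage under $y_\nu$ of an interval of length $\rho$ has length at most $2u\rho$.*
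2. *$y_\nu(\zeta+se_1)=s$ for $0\le s\le\rho_0$. If $s$ is uniform on $[0,\rho]$ with $\rho\le\rho_0$, then $\zeta+se_1$ is uniform on a subset of $[0,1]^\nu$ of volume $2^{1-\nu}u\rho$.*
3. *A fixed hyperplane meets the segment $\zeta+[0,\rho_0]e_1$ with probability at most $u^{-\nu}$.*

*Proof.* We have $\frac14\sum_{j\ge2}(u-1)u^{-j}<1/(4u)$, and $\phi_1$ has $2u$ pieces with slopes $\pm1$. This gives parts 1 and 2. The set in part 2 consists of $u^\nu$ disjoint boxes of volume $\rho(2u)^{1-\nu}$.

For part 3, write the hyperplane as $\alpha\cdot x=\gamma$ with $\|\alpha\|_\infty=1$. It meets the segment only if $|\alpha\cdot\zeta-\gamma|\le\rho_0$.

Suppose $|\alpha_j|\ge u^{-\nu}/(16\nu)$ for some $j\ge2$. Given the other variables, $\alpha_j\zeta_j$ has density at most $32\nu u^{\nu+1}$. The probability is therefore at most $64\nu u^{\nu+1}\rho_0\le u^{-\nu}$.

Otherwise $|\alpha_1|=1$, and we need $|\alpha_1\zeta_1-\gamma|<u^{-\nu}/8$. The $u^\nu$ equally likely values of $\zeta_1$ are distinct multiples of $u^{-\nu}/4$, so at most one qualifies. $\square$

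The next lemma uses $O(U)$ nodes to make $U^p$ copies of a function in general position.

**Lemma A.5.** *For every integer $U\ge2$ there are $r=U^{-C}$, a set of $U^p$ points $o_{\mathbf i}$, and a linear operation $\mathcal T_U$ on functions $\Phi$ supported in $K$, such that:*

1. *Each cell of the grid of mesh $1/U$ on $[0,1]^p$ contains one cube $o_{\mathbf i}+rK$. No hyperplane meets more than $2^{p-1}$ of these cubes.*
2. *$\mathcal T_U\Phi$ is supported in $[0,1]^p$, and $\mathcal T_U\Phi(o_{\mathbf i}+rx)=r\Phi(x)$ for $x\in K$. Also $\|\mathcal T_U\Phi\|^2\le(3U)^pr^{p+2}\|\Phi\|^2$.*
3. *If $\Phi$ is a network whose first-layer nodes each read one coordinate, then so is $\mathcal T_U\Phi$. It has a new first layer of $2pU$ nodes feeding the old first layer, and the later layers keep their edges. The Lipschitz constant and the parameter bound grow by at most a factor $C$.*

*Proof.* For $1\le j\le p$ and $0\le i<U$, let $\gamma_{ji}=(i+\frac12)e_j/U+\delta_{ji}$, where $\delta_{ji}\in[0,1/(32pU)]^p$ is chosen below. Let $V_j:\mathbb R\to\mathbb R^p$ be continuous, equal to $\gamma_{ji}$ on $[(i+\frac18)/U,(i+\frac78)/U]$, affine between these intervals, and constant beyond them. Put
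$$G(x)=x-\sum_jV_j(x_j),\qquad o_{\mathbf i}=\sum_j\gamma_{ji_j},\qquad \mathcal T_U\Phi(x)=r\Phi(G(x)/r).$$

If $r\le1/(8U)$, the cube $o_{\mathbf i}+rK$ lies in the corresponding product of intervals, where $G(x)=x-o_{\mathbf i}$. If $x_j\notin[0,1]$, then $|G_j(x)|>2r$, which gives the claim on the support.

The map $G$ is affine on each of at most $(2U)^p$ boxes. On each, its Jacobian is a diagonal matrix with entries in $\{1,-3\}$ plus a matrix with entries bounded by $1/(4p)$. Its singular values therefore lie in $[3/4,4]$. A change of variables on each box gives the norm bound. The coordinates of $G$ are affine combinations, with bounded coefficients, of $2pU$ ReLUs of single coordinates. This proves parts 2 and 3.

For general position, write $o_{\mathbf i}=\Gamma\chi_{\mathbf i}$, where $\Gamma$ has columns $\gamma_{ji}$ and the $\chi_{\mathbf i}\in\{0,1\}^{pU}$ are distinct. For each tuple of $p+1$ affinely independent $\chi$'s, the determinant
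$$\det(o_{\mathbf i_1}-o_{\mathbf i_0},\dots,o_{\mathbf i_p}-o_{\mathbf i_0})$$
is a nonzero polynomial in the entries of the $\delta_{ji}$.

The product of these polynomials has degree at most $N=pU^{p(p+1)}$. It is therefore nonzero for some choice of entries in $\{0,\dots,N\}/(32pUN)$. For that choice, integrality shows that every such determinant has absolute value at least $(32pUN)^{-p}$. If a hyperplane met the $p+1$ corresponding cubes, the determinant would be $O(r)$. Taking $r=U^{-C}$ with $C$ large excludes this.

Finally, an affine subspace of dimension at most $p-1$ projects injectively onto some $p-1$ coordinates, so it contains at most $2^{p-1}$ zero-one vectors. Any larger family of $\chi$'s thus contains $p+1$ affinely independent ones. This proves part 1. $\square$

We now iterate. Given $W\ge2$, $0\le J\le L-2$ and positive integers $b_1,\dots,b_J$, put
$$u_0=\lceil(2^{p+1}LW)^{1/p}\rceil,\qquad\epsilon_0=\frac1{4pL},\qquad f=\mathcal T_{b_1u_0}\cdots\mathcal T_{b_Ju_0}\Phi .\tag{6}$$
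The nested cubes of Lemma A.5 form a tree of height $J$ inside $Q$. It has $N_0=\prod_j(b_ju_0)^p$ disjoint *leaves* $o+rK$ of a common scale $r\le1$. On each leaf $f_Q(o+rx)=r\Phi(x)$, and
$$N_0r^{p+2}\|\Phi\|^2\le\|f_Q\|^2\le3^{pL}N_0r^{p+2}\|\Phi\|^2 .\tag{7}$$

**Lemma A.6.** *Consider a network of any depth with at most $W$ active nodes per hidden layer. In this lemma put $s_l=0$ beyond its last hidden layer. Define $l_0=0$ and*
$$l_j=\begin{cases}l_{j-1}+2&\text{if } s_{l_{j-1}+1}\le\epsilon_0b_j,\\ l_{j-1}+1&\text{otherwise.}\end{cases}$$
*If $D_Q^2(\eta_\theta,f_Q)\le\delta\|f_Q\|^2$, then on some leaf $o+rK$ the first $l_J$ hidden layers are affine, and $F(x)=\eta_\theta(o+rx)/r$ satisfies*
$$D_K^2(F,\Phi)\le2\cdot3^{pL}\delta\|\Phi\|^2 .$$

*Proof.* Descend the tree by choosing uniformly random children. Suppose the first $l=l_{j-1}$ layers are affine on the current cube. Each node of layer $l+1$ can then fail to be affine only across one hyperplane. By Lemma A.5, these hyperplanes meet the chosen child with probability at most $2^{p-1}W/u_0^p\le1/(4L)$.

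If $s_{l+1}\le\epsilon_0b_j$, group the grid cells into $b_j^p$ cubical blocks with $u_0^p$ children each. A hyperplane cuts the interior of at most $pb_j^{p-1}$ blocks. Indeed, after reflections its normal has nonnegative entries, and it cuts at most one block on each diagonal in direction $(1,\dots,1)$.

So layer $l+1$ is affine on the chosen block except with probability $p\epsilon_0=1/(4L)$. Within that block, the first argument applies to layer $l+2$.

Each step thus fails with probability at most $1/(2L)$. The first $l_J$ layers are therefore affine on at least half of the leaves. One of these leaves contributes at most $2\delta\|f_Q\|^2/N_0$ to $D_Q^2$. Since $r\le1$, its contribution is at least $r^{p+2}D_K^2(F,\Phi)$. Now use (7). $\square$

It remains to treat the last two hidden layers. Consider functions on $K$ of the form
$$F=a_0+\sum_{j=1}^{s'}a_j\psi(g_j),\qquad g_j=w_{j0}+\sum_{i=1}^sw_{ji}\psi(\ell_i),\qquad s,s'\le W,\tag{8}$$
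where the $\ell_i$ are affine. The *weights* of $F$ are the $a_j$ and $w_{ji}$ with $i,j\ge1$.

**Lemma A.7.** *Let $W\ge2$ and $b,b'\in\{1,\dots,W\}$. There is a $C$-Lipschitz network $\Phi$ supported in $K$, with $\|\Phi\|\ge W^{-C}$ and two hidden layers of widths at most $CbW^{1/d}$ and $2b'+4$. It has at most $C(b+b')W^{1/d}$ nonzero parameters, all bounded by $C$, and each first-layer node reads one coordinate. For a constant $c_3>0$, the condition*
$$D_K^2(F,\Phi)\le c_3\|\Phi\|^2\tag{9}$$
*has the following properties.*

1. *It implies that $s\ge b/(16d)$, that $s'>b'/2$, and that some $\psi(\ell_i)$ is not affine on $K$.*
2. *Suppose $\|\nabla\ell_i\|_\infty\le W^{2L}$ for all $i$. Let the $w_{ji}$ with $i\ge1$ be independent $N(0,1)$, with everything else fixed. The probability that (9) holds and all weights lie in $[-W,W]$ is at most $16d\exp(-bb'/(32d))$.*

*Proof.* **Step 1: construction.** Write $x=(v,t)\in\mathbb R^{d'}\times\mathbb R^d$, where $d'=p-d\ge d$. Use terraces with $u=\lceil(16dW)^{1/d}\rceil$. Put $h=W^{-A}$, where $A=A(p,L)$ is sufficiently large. Define $\mathcal E$ and $\rho$ by
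$$\mathcal E=b^d\,u\,\rho_0^3\,h^{d+2}=u\rho^3/b'^2 .$$
Then $\rho\le\rho_0Wh\le\rho_0$.

The *sites* are the $b^d$ cell centers of the grid of mesh $1/b$ on $[0,1]^d$. With $\omega(z)=\sum_j\operatorname{dist}(z_j,[0,1])$, define
$$\bar y(t)=\min_{\text{sites }t^*}h\,y_d\big((t-t^*)/h\big),$$
$$\Phi_1=S_{1,h\rho_0}\big(\bar y(t)+\omega(v)\big),\qquad \Phi_2=S_{b',\rho}\big(y_{d'}(v)+\omega(t)\big),\qquad\Phi=\Phi_1+\Phi_2 .$$

The sites form a product set. So $\bar y$ is a sum of univariate 1-Lipschitz functions, each with $O(bu)$ affine pieces. Hence $\Phi_1$ uses three second-layer nodes with $O(bu)$ inputs each, and $\Phi_2$ uses $2b'+1$ second-layer nodes sharing $O(u)$ inputs. This gives the size, parameter and Lipschitz bounds.

By Lemma A.4(1), both summands are supported in $K$, on sets of volume at most $Cb^dh^du\rho_0$ and $Cu\rho$ respectively. Their heights are $h\rho_0/2$ and $\rho/(2b')$. Therefore $\|\Phi\|^2\le C\mathcal E$.

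On $[0,1]^p$, the function $\Phi_1$ depends only on $t$ and $\Phi_2$ only on $v$. From now on assume
$$D_K^2(F,\Phi)\le\epsilon\mathcal E\tag{10}$$
for a small constant $\epsilon$. For small $c_3$, this follows from (9).

**Step 2: at least half of the sites lie near a first-layer kink.** Let $B\ge1$ bound the absolute values of the weights of $F$. Put $\tau=\rho_0/(16dW^2B^2)$ and $\beta_i=\|\nabla_t\ell_i\|_\infty$. Call node $i$ *strong* if $\beta_i\ge\tau$. Call a site $t^*$ *marked* if some strong node satisfies
$$|\ell_i(v,t^*)|\le\beta_i/(16b)\quad\text{for all }v\in[0,1]^{d'}.\tag{11}$$
We claim that at least half of the sites are marked.

Independently draw a uniform site $t^*$, a uniform $v\in[0,1]^{d'}$, a terrace point $\zeta\in\mathbb R^d$, and a uniform $\sigma\in[0,\rho_0]$. The point $Z=(v,t^*+h(\zeta+\sigma e_1))$ is uniform on a set of volume $2^{1-d}b^dh^du\rho_0$. By (10) and Markov's inequality,
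$$\mathbb P\big(|F-\Phi|(Z)\ge h\rho_0/16\big)\le C\epsilon .\tag{12}$$

Call $(t^*,v)$ *empty* if no strong $\ell_i$ has a zero in $\{v\}\times(t^*+h[0,1]^d)$. On such a cube, freeze the nodes that are not strong at their values at $(v,t^*)$. This changes $F$ by at most $W^2B^2d\tau h=h\rho_0/16$. The resulting function $\tilde F$ has one hidden layer with at most $W$ nodes.

By Lemma A.4(3), $\tilde F$ is affine along the segment traced by $\sigma$ with probability at least $1-Wu^{-d}\ge1/2$. Along that segment, $\Phi$ is a constant plus a single tooth of width $h\rho_0$. By Lemma A.3, the event in (12) then has conditional probability at least $1/32$ given any empty pair.

So the pair is empty with probability at most $1/4$, if $\epsilon$ is small. For at least half of the sites, the pair is therefore nonempty for at least half of the $v$'s. For such a site, one strong node satisfies $|\ell_i(v,t^*)|\le dh\beta_i$ on a set of $v$'s of measure at least $1/(2W)$.

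Each slope of this affine function of $v$ is then at most $4Wdh\beta_i$ in absolute value. Hence $|\ell_i(v,t^*)|\le5pWdh\beta_i$ on the whole cube, which gives (11) for large $A$. This proves the claim.

For a node satisfying (11), $\ell_i$ changes sign in $K$, so $\psi(\ell_i)$ is not affine there. Also, the zero network has no marked site and so violates (10). Thus $\|\Phi\|^2\ge\epsilon\mathcal E\ge W^{-C}$.

**Step 3: many second-layer nodes vanish near many points.** To each marked site assign a node satisfying (11), and a direction $e\in\{\pm e_1,\dots,\pm e_d\}$ with $\nabla_t\ell_i\cdot e=\beta_i$. These choices depend only on the $\ell_i$ and on $B$.

Draw a random *probe* consisting of:

- a uniform direction $e$;
- a uniform row of sites $t^1,\dots,t^b$ parallel to $e$, ordered along $e$;
- a uniform $\chi\in[-1/(16db),1/(16db)]^d$;
- a terrace point $\zeta\in\mathbb R^{d'}$.

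Put $z_k=t^k+e/(4b)+\chi\in[0,1]^d$. Call $k$ *aligned* if $t^k$ is marked and its assigned direction is $e$. Call $k$ *crowded* if more than $b'/2$ of the $g_j$ have a zero on the segment $(\zeta+[0,\rho]e_1)\times\{z_k\}$.

Take $k$ uniform on $\{1,\dots,b\}$. Then $t^k$ is a uniform site independent of $e$, so $k$ is aligned with probability at least $1/(4d)$.

A uniform point of the $k$th segment has density at most $C/(u\rho)$. By (10), the error $|F-\Phi|$ at that point is at least $\rho/(8b')$ with probability at most $C\epsilon$.

By Lemma A.4(3), all the $\psi(\ell_i)$ are affine on the segment except with probability $Wu^{-d'}\le1/(16d)$. If they are affine and $k$ is not crowded, then $F$ has at most $b'/2$ breakpoints there. On the segment, $\Phi$ is a constant plus $S_{b',\rho}$. Lemma A.3 therefore gives
$$\mathbb P(k\text{ is not crowded})\le\frac1{16d}+C\epsilon\le\frac1{8d}.$$

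The expected fraction of indices that are both aligned and crowded is thus at least $1/(8d)$. It follows that
$$\mathbb P_{\rm probe}\Big(\text{at least }\tfrac b{16d}\text{ indices are aligned and crowded}\Big)\ge\frac1{16d}.\tag{13}$$

For an aligned $k$ with assigned node $i(k)$, use (11) and $|\nabla_t\ell_i\cdot\chi|\le\beta_i/(16b)$ to get
$$\psi\big(\ell_{i(k)}(\zeta,z_k)\big)\ge\frac\tau{8b},\qquad \psi\big(\ell_{i(k)}(\zeta,z_{k'})\big)=0\quad\text{for }k'<k .\tag{14}$$
In particular, the nodes $i(k)$ are distinct. Together with (13), this proves part 1.

**Step 4: Gaussian weights rarely achieve this.** Take $B=W$. If all weights lie in $[-W,W]$, each $g_j$ has slope at most $\Lambda=W^{2L+2}$ along $e_1$. Put $N=\lceil bb'/(32d)\rceil$. The event in (13) then gives at least $N$ pairs $(j,k)$, with $k$ aligned, such that
$$|g_j(\zeta,z_k)|\le\Lambda\rho .\tag{15}$$

Fix a probe and a set of $N$ pairs with $k$ aligned. Recall that alignment does not depend on the $w_{ji}$. For each $j$, integrate over the variables $w_{j,i(k)}$ in decreasing order of $k$.

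By (14), $w_{j,i(k)}$ does not affect $g_j(\zeta,z_{k'})$ for $k'<k$. Its coefficient in $g_j(\zeta,z_k)$ is at least $\tau/(8b)$. Since it is standard normal, each integration contributes a factor of at most $8b\Lambda\rho/\tau$.

There are at most $W^{2N}$ sets of $N$ pairs. So, for any probe, the probability of $N$ pairs satisfying (15) is at most
$$\big(8W^3\Lambda\rho/\tau\big)^N\le\big(128\,d\,W^{2L+10-A}\big)^N\le e^{-N}$$
for large $A$. By (13) and Fubini's theorem, the event in part 2 has probability at most $16d\,e^{-N}$. $\square$

### A.3 Proofs of the Lemmas and Corollaries in the main paper

**Proof of Lemma 4.1.** For widths at most $n$ and parameters bounded by $H\ge1$, changing one layer at a time gives
$$\|\eta_\theta-\eta_{\theta'}\|_\infty\le(nH)^C\|\theta-\theta'\|_\infty .\tag{16}$$

Partition the parameter space first by the support $I$ of $\theta$, and then by the integer $H$ with $H-1\le\|\theta\|_\infty<H$. Split each part into at most $(nH)^{C|I|}$ cells on which the functions differ by at most $1/n$ in supremum norm.

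The square root of the normal density is Lipschitz and integrable. Hence, for a cell $\mathcal C$ and any $\theta'\in\mathcal C$,
$$\mathbb E\sup_{\theta\in\mathcal C}(P_\theta^n/P_0^n)^{1/2}\le\big(1-d_{\rm H}^2(P_0,P_{\theta'})+C/n\big)^n .$$
Also, $nd_{\rm H}^2$ varies by at most $C$ on $\mathcal C$.

Apply (2) with $g=2nd_{\rm H}^2$. Using $\mathbb E\log Z\le2\log\mathbb E\sqrt Z$ and subadditivity of the square root, we get
$$2nR_n(\eta_0)\le\mathbb E\mathcal L(q_0)+C+2\log\sum_{\mathcal C}\sqrt{\pi(\mathcal C)} .$$

The network has $N\le Cn^2$ parameters. Cauchy–Schwarz within each part, and the Gaussian tail bound in $H$, give
$$\sum_{\mathcal C}\sqrt{\pi(\mathcal C)}\le\sum_I\sqrt{\pi(\text{support}=I)}\ n^{C'|I|},$$
where $C'$ does not depend on $C_*$. For edge selection with $C_*=2C'+6$, this is at most $(1+n^{-3})^N\le e$. For the stated node selection prior, $N\le CM^2$, so its logarithm is at most $CM^2\log n$.

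Any $\eta_{\theta^*}\in\mathcal S(M)$ embeds in either architecture. Center $q_0$ at $\theta^*$, with variance $n^{-C}$ on the support of $\theta^*$ for edge selection, and on all parameters for node selection. By (16), $\int\|\eta_\theta-\eta_{\theta^*}\|^2dq_0\le1/n$.

The divergence $d_{\rm KL}(q_0,\pi)$ is at most $CM\log n$ and $CM^2\log n$ in the two cases. Use (3) and take the infimum over $\theta^*$. $\square$

**Proof of Lemma 4.2.** Take $\Phi$ from Lemma A.7 with $b=b_{L-1}$ and $b'=b_L$. Define $f$ by (6) with $J=L-2$. Part 1 follows from Lemmas A.5 and A.7 and from (7).

For part 2, let $c_1=c_3/(2\cdot3^{pL})$. Lemma A.6 gives a leaf on which the first $l_J\ge L-2$ layers are affine. Inactive nodes output zero, so the rescaled function $F$ has the form (8) with $s=s_{L-1}$ and $s'=s_L$. It satisfies (9), and Lemma A.7(1) gives the bounds for the last two layers.

That lemma also shows that layer $L-1$ is not affine on the leaf. Hence $l_J=L-2$, and every step in Lemma A.6 advanced by exactly one. This means $s_l>\epsilon_0b_l$ for all $l\le L-2$.

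For part 3, we have $u\le Cm^{2/d}$ and $u_0\le Cm^{2/p}$. The number of nonzero parameters is at most
$$C(u_0^2+u_0mu+mu)\le Cm^{1+2/d+2/p}\le Cm^{1+6/(p-1)}=Cm^{2/\kappa}.$$
All parameters are bounded, so the same estimate holds for $\|\theta\|_2^2$. $\square$

**Proof of Lemma 4.3.** Here $W=m^2$. The binomial tail bound gives
$$\pi(s_l>W)\le(ek_l\lambda_l/W)^W\le e^{-W}.$$
Given $\max_l s_l\le W$, the active subnetwork has a weight outside $[-W,W]$ with probability at most $CW^2e^{-W^2/2}$.

Condition on the active sets and on all parameters except the weights from hidden layer $L-1$ to hidden layer $L$. Assume that the conditioned widths and weights of the active subnetwork are at most $W$ in absolute value. This conditioning determines the leaves on which the first $L-2$ layers are affine.

On each such leaf, $F(x)=\eta_\theta(o+rx)/r$ has the form (8). By homogeneity of $\psi$, the rescaling leaves its weights unchanged, and $\|\nabla\ell_i\|_\infty\le W^{2L}$.

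By Lemma A.6, the event (4) implies (9) on one of these leaves. There are at most $W^C$ leaves. Lemma A.7(2) with $b=b'=m$ thus bounds the prior probability of (4) by
$$Le^{-W}+CW^2e^{-W^2/2}+16d\,W^Ce^{-m^2/(32d)} .$$
This is at most $e^{-c_2m^2}$ for large $m$. $\square$

**Proof of Corollary 4.5.** Choose integers $M_j$, with $M_1$ large, increasing so quickly that $\sum_{i<j}M_i\le\log M_j$. Take $m_j\asymp M_j^{\kappa/2}$ as in the proof of Theorem 4.4. Scale the corresponding networks to functions $f_j\in\mathcal S(M_j)$ with $\|f_j\|=M_j^{-\alpha}$.

For large $\alpha$, their cubes have side at most $1/M_j$ and can be placed disjointly. Then $\eta_0=\sum_jf_j$ is Lipschitz.

For edge selection, apply Lemma 4.1 to the sum of the terms with $M_j\le(n/\log n)^{1/(2\alpha+1)}$.

For node selection, take $n=\lfloor c_2m_j^2M_j^{2\alpha}/8\rfloor$. The network $\sum_{i<j}f_i$ has at most $\log n$ nodes per layer. Let $q_0$ activate just those nodes. Center the parameters of that subnetwork at their values with variance $n^{-C}$, and leave weights from inactive nodes at their prior. By (3) and (16),
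$$\mathbb E\mathcal L(q_0)\le O(\log^3n)+2nM_j^{-2\alpha}\le O(\log^3n)+c_2m_j^2/4 .$$

On the cube of $f_j$ we have $\eta_0=f_j$. Lemma 4.3, (5) and (1) therefore give, for large $j$,
$$R_n(\eta_0)\ge cM_j^{-2\alpha}\ge c\,n^{-2\alpha/(2\alpha+\kappa)} .\qquad\square$$

**Proof of Corollary 5.1.** Take $m\asymp M^{\kappa/2}$ with a sufficiently small implied constant, and put $W=m^2$. A network with $\mathrm{FL}(\theta)\le m^2$ has at most $W$ active nodes per hidden layer. For $L'=L$, Lemma 4.2 gives $s_{L-1}s_L\ge cm^2$, and the norm $\sigma$ is obtained by choosing $Q$.

Now let $J=L-2$ and $L'\le J+\lfloor J/3\rfloor$. Take the two-hidden-layer network $\Phi(x)=\psi(1-\|x\|_1)$. Lemma A.3, applied on lines parallel to $e_1$, gives $D_K^2(g,\Phi)\ge c$ for every affine $g$.

For each sequence $(b_1,\dots,b_J)\in\{1,m\}^J$ with no two consecutive entries equal to $m$, form the function (6). Scale these functions into disjoint cubes, with equal norms, so that their sum $\eta_0$ has norm $\sigma$. There are at most $2^J$ summands. Each has at most $Cmu_0^2\le Cm^{2/\kappa}$ nonzero parameters, all bounded, so $\eta_0\in\mathcal S(M)$.

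Suppose a network with $L'$ hidden layers has $\mathrm{FL}(\theta)\le\epsilon_0^2m^2$. Then no two consecutive hidden layers both have more than $\epsilon_0m$ active nodes. Choose a sequence step by step, in the notation of Lemma A.6. Put $b_0=1$, and set
$$b_j=m\ \text{ if } b_{j-1}=1\text{ and }s_{l_{j-1}+1}\le\epsilon_0m,\qquad b_j=1\ \text{ otherwise}.$$

Three consecutive entries cannot all equal 1, since the second and third would exhibit two consecutive layers wider than $\epsilon_0m$. Each entry equal to $m$ advances $l_j$ by two. Hence
$$l_J\ge J+\lfloor J/3\rfloor\ge L' .$$

If the relative error were small enough, Lemma A.6 applied to this summand would give an affine $F$ with $D_K^2(F,\Phi)<c$. This is a contradiction. $\square$

**Proof of Corollary 5.2.** Let $V=\sum_{l=1}^{L'}s_l(k_{l-1}+1)$, so that $\mathrm{FL}(\theta)\le2V+1$. Under the prior,
$$\int e^{c_0V}d\pi\le\prod_l\big(1+\lambda_le^{c_0(k_{l-1}+1)}\big)^{k_l}\le e^{L'} .$$
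By Corollary 5.1 and Markov's inequality, the event
$$\mathcal A=\{D^2_{[0,1]^p}(\eta_\theta,\eta_0)\le c\|\eta_0\|^2\}$$
has prior probability at most $e^{-T}$, where $T=cM^\kappa$.

Choose $\sigma^2=T/(2n)$, which is allowed when $a$ is small. With $q_0$ as in the proof of Theorem 4.4, we have $\mathbb E\mathcal L(q_0)\le T/4+\log n+C$. Then (5) gives $\mathbb E\hat q(\mathcal A)\le1/2$ for large $n$, and (1) completes the proof. $\square$
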